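# A Censored Gaussian Limit for Balancing Weights: Distance Covariance with One Covariate and Product Kernels in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights for transporting a dose-response curve can be computed by minimizing a distributional distance, and they are then interpreted as estimates of an oracle density ratio. We find their limiting distribution for two unpenalized criteria: source-to-target distance covariance with one covariate, and product kernels with a common polynomial spectral tail in any fixed dimension. We assume continuous positive densities on a box, a fixed cap that exceeds the oracle weight, and a target sample at least of the order of the source sample. The computed weights do not converge to the oracle weights. Their empirical law converges to that of a conditionally Gaussian variable, censored at zero and at the cap, whose parameters solve two scalar equations. If the cap is then allowed to grow, the law of the ratio of computed to oracle weight no longer depends on either population. For the distance covariance and product Laplace criteria, this law has mass 0.2005 at zero and second moment 1.765. For these two criteria, under smoothness and bandwidth conditions, the dose-response estimator is asymptotically normal outside a vanishing set of doses. In the same large-cap limit, its variance is 1.765 times the oracle variance.

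*Keywords:* causal inference, covariate shift, distance covariance, Gaussian universality, hyperbolic cross, Poisson chaos

## 1 Introduction

A dose-response curve is often needed for a population in which only covariates have been recorded. Outcomes from another population must then be reweighted, both to remove confounding and to correct the covariate shift. Huling, Greifer and Chen (2024) choose weights for a continuous treatment by minimizing a distance covariance criterion, building on the energy balancing of Huling and Mak (2024). Cheng and Chen (2026) extend that criterion to the source-to-target problem. Related methods use other kernels or characteristic-function distances (Wong and Chan, 2018; Santra, Chen and Park, 2026).

What these programs return is not well understood. The early theory concerns weighted distributions and treatment effect estimators. Jiang and Huling (2023) point out that their guarantees for energy balancing do not show the weights to be consistent for the density ratio. Cheng and Chen (2026) take up this question and prove uniform convergence for approximate minimizers in a Sobolev class of weighting functions. Their numerical estimator, however, optimizes one free weight per observation, and they leave its connection with the theory open.

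We determine the limit of the computed weights for their criterion with one covariate, and for product-kernel criteria with any fixed number of covariates. The densities are continuous and positive on a box, the cap is fixed and exceeds the oracle weight, and the target sample is not of smaller order than the source sample. There are three contributions.

First, the weights follow a censored Gaussian law. The oracle weight is its mean, but the dispersion around that mean never vanishes. For a loose cap, the relative dispersion depends only on the spectral exponent of the criterion. Under distance covariance, about one observation in five receives asymptotically no weight, even when there is no confounding and no covariate shift.

Second, we obtain the exact cost for dose-response estimation when the spectral exponent is two. Under smoothness and bandwidth conditions, and for a loose cap, the asymptotic variance is about 76% above the oracle variance. Outcome augmentation does not reduce it.

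Third, the proof shows that a constrained kernel problem can behave like a Gaussian-design problem in dimension as low as two. Gaussian-design calculations are used to predict the risk of kernel interpolation (Mallinar et al., 2022), but they can mislead in fixed dimension (Barzilai and Shamir, 2024). Universality theorems for optimization problems, such as Montanari and Saeed (2022), assume that suitable projections of the features are nearly Gaussian. We instead construct nearly optimal primal and dual solutions from polynomials indexed by trees. Tree expansions come from the study of message passing (Bayati, Lelarge and Montanari, 2015), and our Lemma 6(a) is a Poisson analogue of the classification theorem of Jones and Pesenti (2024). Gorini et al. (2026) extend such expansions to orthogonal matrices with entries of size at most $n^{-1/2+o(1)}$. Here the reduction to trees comes from the additive structure of hyperbolic crosses. A separate argument handles the unbounded low-frequency part of the criterion.

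## 2 Notation and problem setup

The source sample consists of $n$ independent copies of $(X,A,Y)$, with $X\in\mathbb R^p$ and $A\in\mathbb R$. Put $d=p+1\ge2$, and let $Z=(X,A)$ have density $p_S$. An independent target sample $X_1^T,\dots,X_{n_T}^T$ is drawn i.i.d. from a density $p_T$. We write $p_S(a)$ for the source treatment density and define

$$Q=\mathbb P_T^X\otimes\mathbb P_S^A,\qquad Q_n=\mathbb P_{n_T}^X\otimes\mathbb P_n^A,\qquad \zeta_w=\frac1n\sum_i w_i\delta_{Z_i}.$$

Here $Q_n$ is the product of the two empirical marginals. The density of $Q$ is $q(x,a)=p_T(x)p_S(a)$, and the oracle weight is $w^*=q/p_S$. A vector $w$ is *feasible* if $\sum_iw_i=n$ and $0\le w_i\le M$.

**Assumption 1.** The support of $Z$ is a closed box $\Omega=\mathcal X\times\mathcal A$, and the target support is $\mathcal X$. The densities $p_S$ and $p_T$ are continuous and positive on these sets. The cap $M<\infty$ is fixed, $\max w^*<M$, and $\liminf n_T/n>0$.

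### 2.1 Weighting criteria

Let $\phi_w$ be the characteristic function of the signed measure $\zeta_w-Q_n$. We consider two criteria.

**(D) Distance covariance, $p=1$.** Let $\phi_T$ and $\phi_A$ be the characteristic functions of $\mathbb P^X_{n_T}$ and $\mathbb P_n^A$. The criterion of Cheng and Chen (2026, Definition 1) can be written as

$$D_N(w)=\iint\frac{|\phi_w(t,s)-\phi_T(t)\phi_w(0,s)-\phi_w(t,0)\phi_A(s)|^2}{\pi^2t^2s^2}\,dt\,ds+\int\frac{|\phi_w(t,0)|^2+|\phi_w(0,t)|^2}{\pi t^2}\,dt .$$

In this case set $\alpha=2$ and $c_*=4$.

**(P) Product kernel, any fixed $p\ge1$.** Here

$$D_N(w)=\int_{\mathbb R^d}|\phi_w(t)|^2\omega(t)\,dt,\qquad \omega(t)=\prod_{j=1}^d\omega_j(t_j).$$

Each $\omega_j$ is even, continuous and positive, and $|s|^\alpha\omega_j(s)\to\omega_j^\infty\in(0,\infty)$ as $|s|\to\infty$, for a common $\alpha>1$. Set $c_*=\prod_j2\pi\omega_j^\infty$. Products of Matérn kernels of equal smoothness are of this form. The product Laplace kernel $e^{-\|z-z'\|_1}$ has $\alpha=2$.

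Both criteria are convex on the feasible set. Throughout, $\hat w$ is any feasible vector, computed from the covariates and treatments, with $D_N(\hat w)\le\{1+o_p(1)\}\min D_N$. The minimum is over feasible vectors.

## 3 Optimization weights

### 3.1 The limiting distribution

Let $G$ be standard normal with distribution function $\Phi$. Put $\beta=1-1/\alpha$ and $\operatorname{clip}(x)=\min(x_+,M)$.

**Lemma 1 (Limit equations).** *For each $v\in(0,M)$ there is a unique pair $m\in\mathbb R$, $s>0$ such that $W=\operatorname{clip}(m+sG)$ satisfies*

$$\mathbb EW=v,\qquad s^2\varpi=\beta\,\mathbb EW^2,\qquad\text{where }\varpi=\mathbb P(0<W<M).\tag{1}$$

*The pair is continuous in $(v,M)$. As $M/v\to\infty$, we have $m/s\to t_\alpha$ and $v/s\to\mathbb E(t_\alpha+G)_+$, where $t_\alpha$ is the unique solution of $\Phi(t)=\beta\,\mathbb E(t+G)_+^2$.*

The proof is in Supplementary Section A.1. We write $W(v)$ and $\varpi(v)$ for this solution. For continuous positive functions $\rho,q$ on $\Omega$ with $q<M\rho$, define

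$$\mathcal L(\rho,q,M)=\frac{I_\alpha^\alpha}{\alpha}\int_\Omega\rho^{2-\alpha}\,\varpi(q/\rho)^{1-\alpha}\,\mathbb EW(q/\rho)^2\,dz,\qquad I_\alpha=\int_0^\infty\frac{dy}{1+y^\alpha}.$$

The scale of the minimized criterion is

$$\kappa=\kappa_n=c_*\left\{\frac{(\log n)^{d-1}}{\pi^d(d-1)!\,n}\right\}^{\alpha}.$$

### 3.2 Convergence of the computed weights

**Theorem 1 (Limit law of the weights).** *Let Assumption 1 hold, and let the criterion be (D) or (P). For every continuous function $F$ on $\Omega\times[0,M]$,*

$$\frac1n\sum_{i=1}^nF(Z_i,\hat w_i)\longrightarrow\int_\Omega\mathbb EF\{z,W(w^*(z))\}\,p_S(z)\,dz$$

*in probability. Moreover, $D_N(\hat w)/\kappa_n\to\mathcal L(p_S,q,M)$ in probability.*

The proof occupies Supplementary Sections A–E. Taking $F(z,w)=\{w-w^*(z)\}^2$ shows that the mean squared distance from the oracle weights has a positive limit. The computed weights therefore cannot be the values of a sequence of functions that converges uniformly to $w^*$. Combining the theorem with Lemma 1 gives the following.

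**Corollary 1 (Universal constants).** *Under the conditions of Theorem 1, let $n\to\infty$ and then $M\to\infty$. The empirical law of $(Z_i,\hat w_i/w^*(Z_i))$ converges, together with its second moments, to the law of*

$$\left(Z,\ \frac{(t_\alpha+G)_+}{\mathbb E(t_\alpha+G)_+}\right),\qquad G\text{ independent of }Z.$$

*For $\alpha=2$, the constant $t_2\approx0.8399$ solves $t\Phi'(t)=(1-t^2)\Phi(t)$. The limiting ratio then has an atom of size $\Phi(-t_2)\approx0.2005$ at zero and second moment $2t_2^2/\Phi(t_2)\approx1.765$.*

The last assertions use $\mathbb E(t+G)_+=t\Phi+\Phi'$ and $\mathbb E(t+G)_+^2=(1+t^2)\Phi+t\Phi'$. The number $t_2$ also appears in an optimal stopping problem of Shepp (1969). For $\alpha=2$, the effective sample size $n^2/\sum_i\hat w_i^2$ is thus about 57% of its oracle value in this limit, whatever the two populations are.

## 4 Asymptotic properties of the dose-response estimator

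Let $\mu^*(z)$ and $\tau^2(z)$ be the source conditional mean and variance of $Y$. Under consistency, ignorability and transportability, the target curve is $\theta(a)=\mathbb E_T\mu^*(X,a)$. The estimator $\hat\theta(a)$ of Cheng and Chen (2026) is the local linear regression on $A_i$, with kernel $K$ and bandwidth $h$, of the pseudo-outcomes

$$\{Y_i-\hat\mu(Z_i)\}\hat w_i+\frac1{n_T}\sum_j\hat\mu(X_j^T,A_i).$$

Let $\mathcal H$ be the tensor product of the Sobolev spaces $H^{\alpha/2}$ on the sides of $\Omega$. For $\alpha=2$, its norm is the $L_2$ norm of all derivatives of order at most one in each variable.

**Assumption 2.** The exponent is $\alpha=2$, and the following hold.

1. $\mu^*\in\mathcal H$, $\partial_a^2\mu^*$ is continuous, and $\hat\mu$ has $\mathcal H$-norm $O_p(1)$.
2. $\tau^2$ is continuous and positive, and $\mathbb E(|Y|^3\mid Z)$ is bounded.
3. $K$ is a symmetric $C^1$ probability density with compact support.
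4. $h=O(n^{-1/5})$ and $nh^2/(\log n)^{2p}\to\infty$.

The regression $\hat\mu$ may be fitted on the same data and need not be consistent. The choice $\hat\mu=0$ is allowed.

**Theorem 2 (Exact variance).** *Let Assumptions 1 and 2 hold, with criterion (D) or (P). Define $M_2(z)=\mathbb EW(w^*(z))^2$ and*

$$\sigma^2(a)=\frac{\int K^2}{p_S(a)}\,\mathbb E\{\tau^2(Z)M_2(Z)\mid A=a\}.$$

*Let $\mathcal K_n(a)$ be the Kolmogorov distance between $N\{0,\sigma^2(a)\}$ and the law of*

$$\sqrt{nh}\Big\{\hat\theta(a)-\theta(a)-\tfrac12h^2\theta''(a)\textstyle\int u^2K(u)\,du\Big\}.$$

*Then $\int_{\mathcal A}\mathcal K_n(a)\,da\to0$.*

The proof is in Supplementary Section E.3. The oracle variance, obtained with $w^*$ and $\mu^*$, has $w^{*2}$ in place of $M_2$. The ratio of $\sigma^2(a)$ to this variance exceeds one. By Lemma 1, it tends to $2t_2^2/\Phi(t_2)\approx1.765$ as $M\to\infty$, uniformly in $a$.

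## 5 Discussion

For the criteria studied here, the oracle weight describes the local average of the computed weights, and (1) describes their remaining variation. Variance formulas that substitute $w^*$ for $\hat w$ omit this variation.

The results have four limitations. First, they do not cover Euclidean distance covariance with $p\ge2$, because Lemma 2 uses a product of one-dimensional spectral factors. Second, the cap is held fixed as $n\to\infty$, so a cap proportional to $n$ is not covered. For both reasons, the simulations of Cheng and Chen (2026) lie outside our setting. Third, Theorem 2 holds in measure over doses, and is not asserted at each prescribed dose. Fourth, we give no convergence rate. Several error bounds in the proof decay only logarithmically, so the approximation may be slow.

# Supplementary Material

Constants $C$ do not depend on $n$. We identify densities with measures, and write $\zeta f=\int f\,d\zeta$ and $|\Delta|_r^r=n^{-1}\sum_i|\Delta_i|^r$. Norms $\|\cdot\|_r$ of functions refer to Lebesgue measure.

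For a Poisson process $\Pi$ with intensity $\nu$, we use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017, Chapters 4 and 18):

$$\mathbb E\sum_{y\in\Pi}F(y,\Pi-\delta_y)=\int\mathbb EF(y,\Pi)\,d\nu,\qquad \operatorname{var}F\le\int\mathbb E\{F(\Pi+\delta_y)-F(\Pi)\}^2d\nu .$$

We also use the contraction inequality (Meir and Zhang, 2003). For independent random signs $\varsigma_i$, 1-Lipschitz functions $\psi_i$ and any functional $c$,

$$\mathbb E\sup_f\Big\{c(f)+\sum_i\varsigma_i\psi_i(f(z_i))\Big\}\le\mathbb E\sup_f\Big\{c(f)+\sum_i\varsigma_if(z_i)\Big\}.$$

## A Preliminaries

### A.1 Proof of Lemma 1

For each $s$, the equation $\mathbb EW=v$ determines $m$. Along this curve, let $x(s)=\mathbb E(GW)=s\varpi$ and $y(s)=\mathbb EW^2$. Differentiation gives

$$x'=\varpi\operatorname{var}(G\mid0<W<M)>0,\qquad y'=2sx',\qquad s^2x'\le y.$$

The second equation in (1) is $x-\beta y/s=0$. The left side has derivative $(1-\beta)x'+\beta(y/s^2-x')>0$. It tends to $-\infty$ as $s\to0$, and it is positive for large $s$ because $y\le M^2$. This gives existence, uniqueness and continuity.

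For the last claim, scale to $v=1$. The monotonicity also holds for $M=\infty$, where the equation reads $\beta\,\mathbb E\{(t+G)^2\mid t+G>0\}=1$ with $t=m/s$. This conditional moment ranges from $0$ to $\infty$, so there is a unique root. The increasing functions $x-\beta y/s$ converge pointwise as $M\to\infty$, and hence their roots converge. ∎

### A.2 Frequencies

For a box $B$, let $B^*$ be the lattice of frequencies $t$ for which $e^{it\cdot z}$ is $B$-periodic. Put

$$\langle t\rangle=\prod_j(1+|t_j|),\quad J=(c_*/\kappa)^{1/\alpha},\quad\lambda_t=(J/\langle t\rangle)^\alpha,\quad\mathcal F=\{t:\min_j|t_j|>\log n\}.$$

The hyperbolic cross $\{\langle t\rangle\le y\}$ contains asymptotically $|B|y(\log y)^{d-1}/\{\pi^d(d-1)!\}$ points of $B^*$. Only $O\{y(\log y)^{d-2}\}$ of them have a given coordinate in a given dyadic range. Partial summation therefore gives

$$\frac1{n|B|}\sum_{t\in B^*}F(\lambda_t)\to\int_0^\infty F(y^{-\alpha})\,dy,\qquad\sum_t(\lambda_t\wedge\Lambda)\le Cn\Lambda^\beta,\qquad\sum_{t\notin\mathcal F}(\lambda_t\wedge1)=o(n).\tag{2}$$

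The limit holds for continuous $F$ with $|F(x)|\le C(x\wedge1)$, and the inequality is uniform in $\Lambda\ge1$.

**Lemma 2 (Few additive triples).** *Uniformly in $r\in B^*$,*

$$\sum_{t,t'\in B^*}(\lambda_t\wedge1)(\lambda_{t'}\wedge1)(\lambda_{t+t'+r}\wedge1)=o(n^2).$$

*Proof.* By (2), the sum of $\lambda_t\wedge1$ outside $H=\{\langle t\rangle\le C_0J\}$ is an arbitrarily small multiple of $n$ when $C_0$ is large. It therefore suffices to count triples in $H$. Put $u=t'+r$. There are $O(\epsilon n)$ values of $u$ with $\langle u\rangle\le\epsilon J$, and they contribute $O(\epsilon n^2)$.

Fix any other $u$, and consider $t$ with $t,t+u\in H$. Those with $\langle t_j\rangle/\langle u_j\rangle\in[1/2,2]$ for some $j$ number $O(n/\log n)$. For the rest, $\langle t_j+u_j\rangle\ge\frac12\max(\langle t_j\rangle,\langle u_j\rangle)$ for every $j$. Hence $\langle u\rangle\le2^dC_0J$ and $\langle t_j\rangle\le2^dC_0\epsilon^{-1}\langle u_j\rangle$. These $t$ lie in a box with $O_\epsilon(J)$ lattice points, which is $o(n)$ because $d\ge2$. Now let $\epsilon\to0$. ∎

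### A.3 The criterion as a dual norm

In case (D), let $\zeta=\zeta_w-Q_n$ have marginals $\zeta^X,\zeta^A$, and put $\zeta^\circ=\zeta-\zeta^X\otimes\mathbb P_n^A-\mathbb P^X_{n_T}\otimes\zeta^A$. Let $F^\circ,F^X,F^A$ be the three distribution functions. Plancherel's identity and integration by parts give, for feasible $w$,

$$D_N(w)=4\|F^\circ\|_2^2+2\|F^X\|_2^2+2\|F^A\|_2^2,$$

$$\zeta f=\int F^\circ\,\partial_x\partial_af-\int F^X\,\mathbb P_n^A\partial_xf-\int F^A\,\mathbb P^X_{n_T}\partial_af .$$

The three derivative terms can be prescribed freely in $L_2$. Thus $D_N^{1/2}$ is dual to the empirical version of the seminorm

$$[f]^2=\tfrac14\|\partial_x\partial_af\|_2^2+\tfrac12\|\mathbb P_S^A\partial_xf\|_2^2+\tfrac12\|\mathbb P_T^X\partial_af\|_2^2.$$

By another integration by parts and the Glivenko–Cantelli theorem, the two versions differ by $o_p(1)\|\partial_x\partial_af\|_2$, uniformly in $f$. For measures of total mass zero, let $D(\zeta)=\sup_{[f]\le1}(\zeta f)^2$.

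In case (P), let $D(\zeta)=\int|\hat\zeta|^2\omega$, and let $[f]$ be the seminorm dual to it on measures of mass zero.

In both cases, define the mutually dual norms

$$\|\zeta\|^2=D\{\zeta-\zeta(\Omega)Q\}+\zeta(\Omega)^2,\qquad\|f\|_{\mathcal H}^2=[f]^2+(Qf)^2 .$$

The second is equivalent to the usual norm of $\mathcal H$. Uniformly over feasible $w$,

$$D_N(w)=\{1+o_p(1)\}\|\zeta_w-Q_n\|^2.\tag{3}$$

For $\Lambda>0$, put $\|f\|_\Lambda^2=\kappa\|f\|_{\mathcal H}^2+\Lambda^{-1}\|f\|_2^2$. Its squared dual norm is

$$\mathcal E_\Lambda(\zeta)=\sup_f\{2\zeta f-\|f\|_\Lambda^2\}=\min_{r\in L_2}\{\kappa^{-1}\|\zeta-r\|^2+\Lambda\|r\|_2^2\}.\tag{4}$$

It increases with $\Lambda$ to $\mathcal E_\infty(\zeta)=\|\zeta\|^2/\kappa$. The minimizing $r$ is $\Lambda^{-1}$ times the maximizing $f$.

Let $\mathbb T$ be a larger box, viewed as a torus. Coordinatewise Hestenes reflection extends functions from $\Omega$ to $\mathbb T$, boundedly in both $L_2$ and $\mathcal H$. Hence, uniformly in $n$ and $\Lambda$,

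$$\mathcal E_\Lambda(\zeta)\asymp\sum_{t\in\mathbb T^*}(\lambda_t\wedge\Lambda)|\hat\zeta(t)|^2.$$

Define $e_z$ by $f(z)=\sqrt n\langle f,e_z\rangle_\Lambda$, so that $\mathcal E_\Lambda(\zeta_\Delta)=n^{-1}\|\sum_i\Delta_ie_{Z_i}\|_\Lambda^2$. Then

$$\chi:=\sup_z\|e_z\|_\Lambda^2\le C\Lambda^\beta\quad(\Lambda\ge1),\qquad n\int_\Omega e_z\otimes e_z\,dz\preceq\Lambda I.\tag{5}$$

For fixed $\Lambda<1$ and large $n$, we have $\|e_z\|_\Lambda^2\asymp\Lambda^\beta$, with constants free of $\Lambda$ and $z$.

**Lemma 3 (Localization).** *Fix a finite partition of $\Omega$ into boxes $B$, and smooth cutoffs $0\le\vartheta_B\le1$ supported in their interiors. Let $u=\sum_B\vartheta_Bu_B$, where $u_B=\sum_{t\in B^*}u_{B,t}e^{it\cdot z}$. If only frequencies in $\mathcal F$ occur, then uniformly in the coefficients,*

$$\kappa\|u\|_{\mathcal H}^2\le\{1+o(1)\}\sum_{B,t}|B|\frac{|u_{B,t}|^2}{\lambda_t},\qquad\mathcal E_\Lambda(u)\le\{1+o(1)\}\sum_{B,t}|B|(\lambda_t\wedge\Lambda)|u_{B,t}|^2 .$$

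*For arbitrary frequencies, the second bound holds with $C$ in place of $1+o(1)$.*

*Proof.* It suffices to treat finite sums. By (4), splitting the frequencies at $\lambda_t=\Lambda$ reduces the second bound to $\Lambda=\infty$.

In case (P), consider the Fourier multipliers $\mathsf m=\{(2\pi)^d\omega\}^{\pm1/2}$. Since $\hat\vartheta_B$ decays rapidly,

$$|\mathsf m(t')/\mathsf m(t)-1|\,|\hat\vartheta_B(t'-t)|\le\epsilon_n(1+|t'-t|)^{-d-1},\qquad t'\in\mathbb R^d.$$

Here $\epsilon_n=O(1)$ for all $t$, and $\epsilon_n=o(1)$ for $t\in\mathcal F$. Schur's test shows that applying $\mathsf m$ to $\vartheta_Bu_B$ gives $\vartheta_B\,\mathsf mu_B$, up to an $L_2$ error of at most $C\epsilon_n\|\mathsf mu_B\|_{L_2(B)}$. These main terms have disjoint supports, and $(2\pi)^d\omega(t)\sim\kappa\lambda_t$ uniformly on $\mathcal F$. The term $Qu$ is negligible because $\kappa\lambda_t\to0$ on $\mathcal F$. The term $u(\Omega)$ is negligible by the decay of $\hat\vartheta_B$. This proves all claims for (P). By equivalence of norms, it also proves the last claim for (D).

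In case (D), the first bound follows from the Leibniz rule, because each missing derivative gains a factor $1/\log n$. For the second, write $u_B=\partial_x\partial_aV_B$, so that $uf=\sum_B\int V_B\,\partial_x\partial_a(\vartheta_Bf)$. The terms containing $\partial_x\partial_af$ total at most $2[f](\sum_B\|V_B\|_{L_2(B)}^2)^{1/2}$. In every other term, $f$ is undifferentiated in some variable. One more integration by parts in that variable bounds the term by $C\|V_B\|_{L_2(B)}\|f\|_{\mathcal H}/\log n$. ∎

### A.4 Sampling inequalities

**Lemma 4.** *(a) For the source sample and each $\epsilon>0$, there is $C_\epsilon$ such that*

$$\limsup_n\mathbb E\sup_{|\Delta|_\infty\le1}\{|\Delta|_2^2-C_\epsilon\mathcal E_1(\zeta_\Delta)\}\le\epsilon .$$

*(b) For fixed $\Lambda$ and a Poisson process on $\Omega$ with intensity density $O(n)$, the variable $\Gamma=\sup_{|\Delta|_6\le1}\mathcal E_\Lambda(\zeta_\Delta)^{1/2}$ satisfies $\mathbb E\Gamma^4=O(1)$.*

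*Proof.* Take at most $n$ i.i.d. points with density bounded by $C_0$, and put $\Lambda'=C_0\Lambda$. For $r\le1$, let $\mathcal D_r=\{|\Delta|_\infty\le1,\ |\Delta|_2\le r\}$ and

$$O_r=\sup_{\mathcal D_r}\Big|n^{-1}\sum_{i\ne j}\Delta_i\Delta_j\langle e_{Z_i},e_{Z_j}\rangle_\Lambda\Big|.$$

The double sum is four times the average, over a uniformly random set $I$ of indices, of $\sum_{j\notin I}\Delta_jf_\Delta(Z_j)$, where $f_\Delta(z)=\sum_{i\in I}\Delta_i\langle e_{Z_i},e_z\rangle_\Lambda$. Condition on the points in $I$, and use $|\Delta_jf|\le x|\Delta_j|+(|f|-x)_+$ for $x>0$.

By (5), the population mean of $(|f_\Delta|-x)_+\le f_\Delta^2/(4x)$ is at most $\Lambda'(O_r+\chi r^2)/(4x)$. By symmetrization and contraction, the expected supremum of the centred empirical average is at most

$$2\,\mathbb E\sup_{\mathcal D_r}\frac1n\sum_{i\in I}\Delta_i\sum_{j\notin I}\varsigma_j\langle e_{Z_i},e_{Z_j}\rangle_\Lambda\le2r\sqrt{\chi\Lambda'}.$$

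Thus $\mathbb EO_r\le4xr+\Lambda'(\mathbb EO_r+\chi r^2)/x+8r\sqrt{\chi\Lambda'}$. Taking $x=2\Lambda'+\sqrt{\chi\Lambda'}$ gives

$$\mathbb EO_r\le Cr(\Lambda+\sqrt{\chi\Lambda}).$$

For (a), take $\Lambda$ small. Then $\mathcal E_1(\zeta_\Delta)\ge c\Lambda^\beta|\Delta|_2^2-O_1$, and $\mathbb EO_1/\Lambda^\beta\le C\Lambda^{(1-\beta)/2}$.

For (b), first keep at most $n$ i.i.d. points, and split $\Delta$ by the size of its entries. For $k\ge1$, the part with $2^{k-1}<|\Delta_i|\le2^k$ lies in $2^k\mathcal D_r$ with $r=2^{-3(k-1)}$. Hence $\mathbb E\Gamma\le C\sum_{k\ge0}2^{k-3k/2}=O(1)$.

Replacing point $i$ lowers $\Gamma$ by at most $2|\Delta_i|\sqrt{\chi/n}$, where $\Delta$ is the maximizer. The squares of these amounts sum to at most $4\chi$. Therefore $\mathbb P(\Gamma>\mathbb E\Gamma+x)\le e^{-x^2/(8\chi)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). For a Poisson process, condition on the number of points and divide them into groups of size at most $n$. ∎

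## B Gaussian limits of tree fields

View a box $B$ as a torus. Let $\Pi$ be Poisson with intensity $\nu=n\rho_0\,dz$, for a constant $\rho_0>0$, and put $\bar n=\nu(B)$. Call a real even sequence $(k_t)$ *admissible* if $|k_t|\le C(\lambda_t\wedge1)$. Its kernel is $k(z)=\bar n^{-1}\sum_tk_te^{it\cdot z}$.

### B.1 Graph integrals

Take a fixed connected multigraph without loops, with an admissible kernel on each edge. Its *value* is the integral of $\prod_{ij}k_{ij}(y_i-y_j)$ against $\nu$ in all vertices but one.

**Lemma 5.** *The value is $O(1)$, uniformly even after insertion of a factor $e^{it\cdot(y_i-y_j)}$. It is $o(1)$ if some edge of a spanning tree lies on two fundamental cycles.*

*Proof.* Expand the kernels in Fourier series. If $c$ edges lie outside the spanning tree, the value is $\bar n^{-c}$ times a sum over their frequencies. The frequency on a tree edge is the signed sum of those of the fundamental cycles through it. An inserted exponential only shifts it. The first claim follows from (2). For the second, sum first over the two cycles in question and apply Lemma 2. ∎

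### B.2 Tree fields

Let $\mathcal I_j$ denote the $j$-fold compensated Poisson integral over distinct points. We use three facts (Last and Penrose, 2017, Chapter 12). The first two follow from its pathwise definition.

- $\mathcal I_{j+1}(F)=\sum_{y\in\Pi}\mathcal I_j\{F(y,\cdot)\}(\Pi-\delta_y)-\int\mathcal I_j\{F(y,\cdot)\}\,\nu(dy)$.
- Adding a point $z$ increases $\mathcal I_j(F)$ by $\sum_i\mathcal I_{j-1}(F|_{y_i=z})$.
- The mean of a product of such integrals is a sum over partitions of their variables. Each block has at least two variables, and at most one from each factor. The variables in a block are identified and integrated against $\nu$.

Fix an admissible $g$ with $g(0)\to1$ and $\int g^2d\nu\to\gamma>0$. For a rooted tree $T$ with $|T|$ edges, put

$$U_T(z)=\mathcal I_{|T|}\Big\{\prod_{ij\in T}g(y_i-y_j)\Big\},\qquad y_{\rm root}=z.$$

The one-vertex tree gives $U_T=1$. Let $T^+$ be obtained by attaching a new root to the old one, and call such trees *planted*.

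A *field* is a finite combination $w=\sum_Tc_TU_T$ with coefficients free of $n$. For $y\in\Pi$, let $w^\circ(y)$ be its value at $y$ computed from $\Pi-\delta_y$. Define

$$\xi(w)=w^\circ\Pi-w\nu,\qquad\xi_t(w)=\bar n^{-1}\int e^{-it\cdot y}\,d\xi(w).$$

By the first fact, $U_{T^+}$ has Fourier coefficients $g_t\xi_t(U_T)$.

**Lemma 6.** *There is a centred Gaussian family $(G_T)$, indexed by planted trees, with the following properties. For any other tree, $G_T$ denotes the Wick product over the branches at its root. For a field $w$, put $W'=\sum_Tc_TG_T$.*

*(a) The variables $U_T(z)$ converge to $G_T$ jointly, in law and in moments. Also $\mathbb EG_{T^+}G_{T'^+}=\gamma\,\mathbb EG_TG_{T'}$.*

*(b) $U_{T^+}(z;\Pi+\delta_z)-U_{T^+}(z;\Pi)-U_T(z;\Pi)\to0$ in $L_2$.*

*(c) $\sup_t\{\mathbb E|\xi_t(w)|^2+\operatorname{var}w_t\}=O(1/n)$, where $w_t$ are the Fourier coefficients of $w$.*

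*(d) For admissible $k_t\ge0$, we have $\sum_tk_t|\xi_t(w)|^2-\mathbb EW'^2\,\bar n^{-1}\sum_tk_t\to0$ in $L_1$. If all trees in $w$ have root degree at least two, then $\sum_tk_t\mathbb E|w_t|^2\to0$.*

*(e) For Lipschitz $\psi$ and $\delta>0$, uniformly over bounded $\varphi$,*

$$\mathbb E\Big|\frac1n\sum_{y\in\Pi}\varphi(y)\psi(w^\circ(y))-\rho_0\,\mathbb E\psi(W')\int_B\varphi\Big|\le\{\delta+o(1)\}\|\varphi\|_1+C_\delta\|\varphi\|_2/\sqrt n .$$

*Proof.* (a) A partition with $b$ blocks produces a connected loopless graph with $b+1$ vertices and at least $2b$ edges. A spanning tree has $b$ edges, and there are at least $b$ fundamental cycles. By Lemma 5, the value vanishes in the limit unless the graph is a tree with every edge doubled.

In that case all blocks are pairs. Each factor embeds as a subtree containing the root, so paired vertices have paired parents or are both adjacent to the root. The surviving partitions therefore match branches from different factors by isomorphisms, and each contributes $\gamma^b+o(1)$. This is Wick's formula for Wick products, with

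$$\mathbb EG_TG_{T'}=\gamma^{|T|}\,\#\{\text{rooted isomorphisms }T\to T'\}.$$

Planted trees converge in law by the method of moments. By moment convergence, any other $U_T$ differs by $o(1)$ in $L_2$ from the corresponding polynomial in its branches.

(b) Substituting $z$ for the child of the root gives $g(0)U_T(z)$. Any other substitution creates no loop. Its second moment is a sum over graphs with $|T|+1$ vertices and $2|T|+2$ edges, and these vanish by Lemma 5.

(c) Each variance is $\bar n^{-1}$ times a finite sum of graph values with an inserted exponential.

(d) By (c) and (2), the frequencies with $\lambda_t<\delta$ contribute at most $C\delta^\beta+o(1)$. We may therefore discard them, which makes $\sqrt{k_t}$ admissible. The first sum is then the spatial average of $F^2$, where $F=\sum_Tc_TU_{T^+}$ with the kernel of $(\sqrt{k_t})$ on the new edge. Its mean is computed as in (a). The covariance of $F(z)^2$ and $F(z')^2$ consists of the partitions that connect the two roots. Its integral against $\nu(dz')$ is $O(1)$, so the spatial average has variance $O(1/n)$.

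The second sum equals $\int k(y)\,\mathbb E\{w(0)w(y)\}\,\nu(dy)$. Each of its graphs consists of two trees with paired non-root vertices, and an edge joining their roots. Take the first tree and this edge as spanning tree. Two edges at the second root close cycles through the joining edge, so Lemma 5 applies.

(e) Finite combinations of the $G_T$ are exactly the polynomials in the Gaussian family, and these are dense in every $L_r$, $r<\infty$. Approximate $\psi(W')$ by such a combination with the same mean. The Mecke formula and (a) bound the resulting error by $\{\delta+o(1)\}\|\varphi\|_1$. For a field $w$, the Fourier coefficients of $w^\circ\Pi$ are uncorrelated by translation invariance. Part (c) then bounds the variance of the remaining sum by $C_\delta\|\varphi\|_2^2/n$. ∎

## C The truncated problem

### C.1 Primal and dual solutions on one box

Fix $v\in(0,M)$, and take $m,s,\varpi$ from Lemma 1. Set

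$$\bar\lambda=\Big(\frac{I_\alpha}{\rho_0\varpi}\Big)^\alpha,\qquad b_t=\frac{\lambda_t1_{\mathcal F}(t)}{\lambda_t+\bar\lambda},\qquad g_t=\frac{b_t}\varpi,\qquad L_0=\frac{\rho_0^2\varpi\bar\lambda}{\alpha}\,\mathbb EW(v)^2 .$$

Thus $L_0$ is the integrand of $\mathcal L$. By (2),

$$\bar n^{-1}\sum_tb_t\to\varpi,\qquad\bar n^{-1}\sum_tb_t(1-b_t)\to\varpi/\alpha.\tag{6}$$

Hence $g(0)\to1$ and $\gamma=\beta/\varpi$.

By Lemma 6(a), the map $\mathsf SG_T=G_{T^+}$ extends to $\sqrt\gamma$ times an isometry from $L_2$ of the Gaussian family into its first chaos. By (1), the map

$$V\mapsto-\mathsf S\operatorname{clip}(m+V)$$

preserves the sphere of radius $s$ in the first chaos. Let $V,V'$ lie on this sphere, with correlation $r$. The Hermite expansion and the inequality $1-r^j\le j(1-r)$ give

$$\mathbb E\{\operatorname{clip}(m+V)-\operatorname{clip}(m+V')\}^2\le\varpi\,\mathbb E(V-V')^2 .$$

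Since $\gamma\varpi=\beta<1$, the map is a contraction. Bolthausen (2014) uses a related correlation argument for the TAP equations. Let $V$ be the fixed point, and put $W=\operatorname{clip}(m+V)$. Then $W$ has the law of $W(v)$, and its first-chaos component is $\varpi V$.

Choose a finite combination $W'=\sum_Tc_TG_T$ with mean $v$ and within $\epsilon$ of $W$ in $L_6$. Define

$$w=\sum_Tc_TU_T,\qquad u=-\sum_Tc_TU_{T^+},\qquad f_B=\rho_0\varpi\bar\lambda\,(m+u).$$

The Gaussian limit of $u$ is within $O(\epsilon)$ of $V$, and $u_t=-g_t\xi_t(w)$. The constants in the $O(\epsilon)$ terms below are uniform for $(\rho_0,v)$ in compact sets.

*Primal bound.* Let $\zeta^B=n^{-1}w^\circ\Pi-\rho_0v\,dz$. Its Fourier coefficients are $\zeta^B_t=\rho_0\{\xi_t(w)+(w-v)_t\}$. Sort the trees by root degree to write

$$w-v=\varpi u+w^{(1)}+w^{(2)}.$$

Here $w^{(1)}$ is a combination of planted trees whose limit has $L_2$ norm $O(\epsilon)$, and $w^{(2)}$ has root degrees at least two. Consequently

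$$\zeta^B_t/\rho_0=(1-b_t)\xi_t(w)+g_t\xi_t(w'')+w^{(2)}_t$$

for a field $w''$ whose limit has norm $O(\epsilon)$. On $\mathcal F$ we have $\lambda_t(1-b_t)^2=\bar\lambda b_t(1-b_t)$. Lemma 6(d) and (6) give

$$\limsup_n\sum_{t\in\mathcal F}(\lambda_t\wedge\Lambda)\mathbb E|\zeta^B_t|^2\le L_0+C_\Lambda\epsilon.\tag{7}$$

The corresponding sum outside $\mathcal F$ is $o(1)$, by Lemma 6(c) and (2).

*Dual bounds.* Since $b_t^2/\lambda_t=b_t(1-b_t)/\bar\lambda$, Lemma 6(d) also gives

$$\sum_{t\ne0}|f_{B,t}|^2/\lambda_t=L_0+O(\epsilon)+o_p(1),\qquad\|f_B\|_{L_2(B)}^2\le C|B|+o_p(1).\tag{8}$$

By Lemma 6(b) and the Mecke formula, $u=u^\circ-w^\circ$ at the points of $\Pi$, up to an error of average size $o_p(1)$. Equation (1) implies

$$M\,\mathbb E(m+V-W)_+=\mathbb E\{W(m+V-W)\}=mv-\mathbb EW^2/\alpha .$$

Lemma 6(c) gives $\int\varphi u\to0$ in probability for fixed bounded $\varphi$. Applying Lemma 6(e) to the field $u-w$, we obtain

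$$\int\vartheta_Bqf_B-\frac Mn\sum_{y\in\Pi}\vartheta_B(y)f_B(y)_+=L_0\int\vartheta_B+O\Big(\epsilon|B|+\int_B|q-\rho_0v|\Big)+o_p(1).\tag{9}$$

### C.2 Assembling the boxes

In this subsection and Section D, $\rho$ and $q$ are any continuous positive functions with $q<M\rho$. The points $Z_i$ form a Poisson process $\Pi$ with intensity $n\rho$, and $q_n$ are deterministic functions with $\|q_n-q\|_\infty\to0$. The norms of Section A.3 are unchanged.

Fix a Lipschitz function $\psi$. Fix also bounded deterministic functions $\varphi_a$, $a\in\mathcal A$, which may depend on $n$, with

$$\sup_z\int|\varphi_a(z)|\,da=O(1),\qquad\sup_a\|\varphi_a\|_2=o(\sqrt n).$$

Define

$$\Xi(w)=\int_{\mathcal A}\Big|\frac1n\sum_i\varphi_a(Z_i)\psi(w_i)-\int\varphi_a\,\mathbb E\psi\{W(q/\rho)\}\,\rho\,dz\Big|\,da .$$

Changing the weights by $\Delta$ changes $\Xi$ by $O(|\Delta|_1)$. Adding or deleting a point with weight in $[0,M]$ changes it by $O(1/n)$.

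**Proposition 1.** *Fix $1\le\Lambda<\infty$ and $\epsilon>0$, and write $\mathcal L=\mathcal L(\rho,q,M)$.*

*(i) With probability tending to one, $\mathcal E_\Lambda(\zeta_w-q)\ge\mathcal L-C/\Lambda-\epsilon$ for all $w\in[0,M]^\Pi$. The constant $C$ is free of $\Lambda$ and $\epsilon$, and is locally uniform in $\rho$.*

*(ii) There are possibly randomized weights $\tilde w\in[0,M]^\Pi$ with*

$$\mathbb E\zeta_{\tilde w}=q_n,\qquad\limsup_n\mathbb E\mathcal E_\Lambda(\zeta_{\tilde w}-q_n)\le\mathcal L+\epsilon,\qquad\limsup_n\mathbb E\,\Xi(\tilde w)\le\epsilon .$$

*Proof.* Take a fine partition into boxes, cutoffs with $\sum_B\int\vartheta_B$ close to $|\Omega|$, and a small approximation error in Section C.1. On each box, let $v$ be the value of $q/\rho$ at the centre. Below, "small" means that the limit superior can be made arbitrarily small by these choices, with $\Lambda$ fixed.

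(i) Add independent points so that the intensity on each box is $n\rho_0$, with $\rho_0=\max_B\rho$. Put $f=\sum_B\vartheta_Bf_B$. By (4), for every $w\in[0,M]^\Pi$,

$$\mathcal E_\Lambda(\zeta_w-q)\ge2\int qf-\frac{2M}n\sum_yf(y)_+-\kappa\|f\|_{\mathcal H}^2-\Lambda^{-1}\|f\|_2^2,$$

where the sum runs over the enlarged process. The constant parts of the $f_B$ contribute $o(1)$ to $\sqrt\kappa\|f\|_{\mathcal H}$. Lemma 3, (8) and (9) bound the right side below by $2\mathcal L-\mathcal L-C/\Lambda$, up to a small error and $o_p(1)$.

(ii) Thin $\Pi$ so that $\rho_0=\min_B\rho$. Give a retained point the weight $\bar w_i=\vartheta_B(Z_i)\operatorname{clip}\{w^\circ(Z_i)\}$, and give the others weight zero. Write $\mathbb E\zeta_{\bar w}=\bar v\rho$ and $v_n=q_n/\rho$. Then $\|\bar v-v_n\|_1$ is small. With these functions evaluated at $Z_i$, set

$$\tilde w_i=\begin{cases}\bar w_i\,v_n/\bar v,&\bar v\ge v_n,\\ M-(M-\bar w_i)(M-v_n)/(M-\bar v),&\bar v<v_n.\end{cases}$$

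These weights lie in $[0,M]$ and have mean measure $q_n$. Also $\mathbb E|\tilde w-\bar w|_1=\int|\bar v-v_n|\rho$.

Let $\Delta_i=\tilde w_i-\vartheta_B(Z_i)w^\circ(Z_i)$ at retained points, and $\Delta_i=\tilde w_i$ elsewhere. Since $|W'-\operatorname{clip}W'|\le|W'-W|$, the quantity $\mathbb E|\Delta|_6^6$ is small. Now

$$\zeta_{\tilde w}-q_n=\sum_B\vartheta_B\zeta^B+\Big(\sum_B\vartheta_B\rho_0v-q_n\Big)+\zeta_\Delta .$$

By Lemma 3 and (7), the expected $\mathcal E_\Lambda$ of the first term is at most $\mathcal L$ plus a small error. The second term is small in $L_2$. For the third, $\mathbb E\mathcal E_\Lambda(\zeta_\Delta)\le\mathbb E(\Gamma^2|\Delta|_6^2)$ is small by Lemma 4(b), because $\Gamma$ does not depend on the choices made. Finally, Lemma 6(e) on each box and the stability of $\Xi$ show that $\mathbb E\,\Xi(\tilde w)$ is small. ∎

## D Removing the truncation

At the lowest frequencies, $\lambda_t$ is of order $1/\kappa$. The errors permitted in Proposition 1 could therefore be very large in $\mathcal E_\infty$. The next result shows that they can be removed at no asymptotic cost.

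**Proposition 2.** $\displaystyle\limsup_n\mathbb E\min_{w\in[0,M]^\Pi}\mathcal E_\infty(\zeta_w-q_n)\le\mathcal L(\rho,q,M)$.

*Proof.* Fix $\eta>0$ with $q<(1-\eta)M\rho$. Attach independent uniform marks $x_i\in[0,1]$ to the points, and put $c_i=\min(x_i/\eta,1)$. Let $\ell(x)=(M/n)\log(1+e^{nx})$. This function is convex, with $0\le\ell'\le M$ and $0\le\ell(x)-Mx_+\le M/n$.

For $1\le\Lambda\le2\kappa^{-2}$, define

$$\mathcal V(\Lambda)=\max_{f,f_0}\ \mathbb E\Big[\int q_n(f+f_0)-\frac1n\sum_ic_i\ell\{(f+f_0)(Z_i)\}-\tfrac12\|f\|_\Lambda^2\Big]-\tfrac12\kappa^6\|f_0\|_2^2 .$$

Here $f$ is a square-integrable $\mathcal H$-valued function of the marked process, and $f_0\in L_2(\Omega)$ is deterministic. The maximum exists by continuity and strong concavity.

Apply Proposition 1(ii) to the points with $c_i=1$, and give the others weight zero. Then $c_i\ell(x)\ge\tilde w_ix$, and the terms linear in $f_0$ cancel because $\mathbb E\zeta_{\tilde w}=q_n$. For fixed $\Lambda$, this gives

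$$\limsup_n2\mathcal V(\Lambda)\le\mathcal L\{(1-\eta)\rho,q,M\}.\tag{10}$$

For $\Lambda\ge\kappa^{-2}$, we have $\|f\|_\Lambda^2\le(1+C\kappa)\kappa\|f\|_{\mathcal H}^2$. Taking $f_0=0$ and using the minimax theorem then gives

$$2\mathcal V(\Lambda)\ge(1+C\kappa)^{-1}\,\mathbb E\min_w\mathcal E_\infty(\zeta_w-q_n)-C/n.\tag{11}$$

We will show that the maximizer satisfies, uniformly in $\Lambda$ and large $n$,

$$\mathbb E\|f\|_2^2\le C\Lambda^{1-1/(4\alpha)}.\tag{12}$$

Using that maximizer at $\Lambda/2$ yields $\mathcal V(\Lambda)-\mathcal V(\Lambda/2)\le C\Lambda^{-1/(4\alpha)}$. Sum this over dyadic values to connect (11) with (10). The proposition follows on letting $n\to\infty$, then $\Lambda\to\infty$, then $\eta\to0$. It remains to prove (12).

*Step 1: an $L_1$ bound.* Write $\bar f=f+f_0$ and fix $\epsilon\in(0,1)$. For some $c_0>0$ and all large $n$,

$$\int q_n\bar f-M\,\mathbb E(c_i)\int\rho\,\bar f_+\le-2c_0\|\bar f\|_1 .$$

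Also $\mathcal V(\Lambda)\ge-C/n$. Symmetrization and contraction, with $f_0$ held fixed, therefore give

$$c_0\mathbb E\|\bar f\|_1+\tfrac12\kappa^6\|f_0\|_2^2\le C+\mathbb E\sup_{f'\in\mathcal H}\Big\{M\zeta_\varsigma(f'+f_0)-c_0\|f'+f_0\|_1-\tfrac12\|f'\|_\Lambda^2\Big\}.$$

Here $\zeta_\varsigma$ is formed from independent random signs on a Poisson process of intensity $2n\rho$.

Put $\Lambda'=\Lambda^\epsilon$, and let $r$ attain the minimum in (4) for $\mathcal E_{\Lambda'}(\zeta_\varsigma)$. By (5), $r(z)$ is a symmetric Poisson sum whose variance and jumps are at most $C\Lambda'^{-1/\alpha}$. Rosenthal's inequality gives $\mathbb E|r(z)|^j\le C_j\Lambda'^{-j/(2\alpha)}$ for $j\ge2$.

Let $\bar r$ be $r$ truncated to $[-c_0/M,c_0/M]$. The supremum above is at most

$$M(\zeta_\varsigma-\bar r)f_0+\tfrac12M^2\mathcal E_\Lambda(\zeta_\varsigma-\bar r).$$

The first term has mean zero by symmetry. For $j\ge2\alpha/\epsilon$, equation (4) gives

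$$\mathbb E\mathcal E_\Lambda(\zeta_\varsigma-\bar r)\le\mathbb E\mathcal E_{\Lambda'}(\zeta_\varsigma)+C\Lambda\,\mathbb E\|r\|_j^j\le C\Lambda^\epsilon .$$

Therefore $\mathbb E\|\bar f\|_1+\kappa^6\|f_0\|_2^2\le C_\epsilon\Lambda^\epsilon$.

Moving a deterministic $\varphi\in\mathcal H$ from $f$ to $f_0$ leaves $\bar f$ unchanged. Optimality thus implies $\langle\mathbb Ef,\varphi\rangle_\Lambda=\kappa^6\int f_0\varphi$. Taking $\varphi=\mathbb Ef$ gives $\|\mathbb Ef\|_2\le\Lambda\kappa^6\|f_0\|_2\le C$. Since $f-\mathbb Ef=\bar f-\mathbb E\bar f$, we also have

$$\mathbb E\|f-\mathbb Ef\|_1\le C_\epsilon\Lambda^\epsilon.\tag{13}$$

*Step 2: high moments.* Given $f_0$, the function $f$ maximizes the bracket separately for each configuration. It is smooth in the $c_i$, and a point with $c_i=0$ has no effect on it. For fixed $n$, it is bounded by a multiple of one plus the number of points.

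The effect of adding a point is thus the integral of a derivative with respect to its mark. The Poincaré inequality, Cauchy–Schwarz and the Mecke formula give, for polynomials $F$ in $f(z)$,

$$\operatorname{var}F\le\eta^{-2}\,\mathbb E|\nabla F|^2,\qquad|\nabla F|^2=\sum_i(\partial F/\partial c_i)^2 .$$

Apply this to $F=\{f(z)-\mathbb Ef(z)\}^j$ for $j=1,2,4,\dots$. Hölder's inequality and induction give

$$\mathbb E|f(z)-\mathbb Ef(z)|^{2j}\le C_j\,\mathbb E|\nabla f(z)|^{2j}.$$

Differentiating the first-order condition for $f$ yields

$$\frac{\partial f(z)}{\partial c_i}=-\ell'\{\bar f(Z_i)\}\langle Re_z,e_{Z_i}\rangle_\Lambda,\qquad R=\Big[I+\sum_ic_i\ell''\{\bar f(Z_i)\}\,e_{Z_i}\otimes e_{Z_i}\Big]^{-1}.$$

The operator $R$ is a contraction. Put $\Sigma=\sum_ie_{Z_i}\otimes e_{Z_i}$. Jensen's inequality for the spectral measure of $\Sigma$, followed by (5), gives

$$\int|\nabla f(z)|^{2j}dz\le C\chi^{j-1}\int\langle Re_z,\Sigma^jRe_z\rangle_\Lambda\,dz\le C\chi^{j-1}\Lambda\operatorname{tr}(\Sigma^j)/n .$$

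By the Mecke formula,

$$\mathbb E\operatorname{tr}\Sigma^j=n\int\mathbb E\langle e_z,(\Sigma+e_z\otimes e_z)^{j-1}e_z\rangle_\Lambda\,\rho\,dz .$$

Expand the power. By Hölder's inequality, a term with $l$ rank-one factors is at most $\chi^l\langle e_z,\Sigma^{j-1-l}e_z\rangle_\Lambda$. Hence

$$\mathbb E\operatorname{tr}\Sigma^j\le C_j\Big(n\chi^j+\Lambda\sum_{l=0}^{j-2}\chi^l\,\mathbb E\operatorname{tr}\Sigma^{j-1-l}\Big).$$

Since $\chi\le C\Lambda$, induction gives $\mathbb E\operatorname{tr}\Sigma^j\le C_jn\chi\Lambda^{j-1}$. Altogether,

$$\mathbb E\|f-\mathbb Ef\|_{2j}^{2j}\le C_j(\chi\Lambda)^j\le C_j\Lambda^{2j\{1-1/(2\alpha)\}}.\tag{14}$$

Interpolating between (13) and (14) gives

$$\mathbb E\|f-\mathbb Ef\|_2^2\le C\Lambda^{\epsilon+\{1-1/(2\alpha)\}2j/(2j-1)}.$$

Taking $\epsilon$ small and $j$ large proves (12). ∎

## E Proofs of the main results

### E.1 The empirical target

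**Lemma 7.** *Let $\hat P$ be the empirical law of at least $cn$ i.i.d. points with a bounded density $p_0$ on a box of dimension $d'\le d-1$. Then $\hat P=p_0+r+\varrho$, where $r$ is a function of that sample, $\|r\|_\infty\le(\log n)^{-1/(4\alpha)}$, and $\mathbb E\|\varrho\|^2=o(\kappa)$. The norm is dual to the tensor Sobolev norm on that box.*

*Proof.* Let $x=\kappa\log n$, and let $k$ be the reproducing kernel of $x\|f\|_{\mathcal H}^2+\|f\|_2^2$ on the box. As in (5),

$$\int k(z,y)^2dy\le k(z,z)\le Cx^{-1/\alpha}(\log n)^{d'-1}\le Cn(\log n)^{-1-1/\alpha}.$$

Put $r'(z)=(\hat P-p_0)k(z,\cdot)$. The analogue of (4) gives

$$\mathbb E\|\hat P-p_0-r'\|^2\le Cx\sup_zk(z,z)/n=o(\kappa).$$

By Bernstein's inequality, $|r'(z)|$ exceeds $(\log n)^{-1/(4\alpha)}$ with probability at most $2\exp\{-c(\log n)^{1+1/(2\alpha)}\}$. Also $|r'|\le Cn$. Truncating $r'$ at that level therefore changes it by $o(\kappa)$ in expected squared $L_2$ norm. ∎

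### E.2 Proof of Theorem 1

Write $\mathcal L=\mathcal L(p_S,q,M)$. By Lemma 1, this functional is continuous under uniform perturbations of its arguments. We compare the sample with Poisson processes by taking a Poisson number of terms from the same i.i.d. sequence.

*Lower bound.* Apply Lemma 7 to both factors of $Q_n$. The dual norm of a tensor product is at most a constant times the product of the norms. Hence $Q_n-q$ is a uniformly small function plus a term of norm $o_p(\sqrt\kappa)$. In particular, $\mathcal E_\Lambda(Q_n-q)=o_p(1)$ for fixed $\Lambda$.

With probability tending to one, the sample is contained in a Poisson process of intensity $n(1+\eta)p_S$. Since $\eta>0$ is arbitrary, Proposition 1(i) gives

$$\min_{w\in[0,M]^n}\mathcal E_\Lambda(\zeta_w-q)\ge\mathcal L-C/\Lambda-o_p(1).\tag{15}$$

As $\mathcal E_\infty\ge\mathcal E_\Lambda$, equation (3) implies $\min D_N/\kappa\ge\mathcal L-o_p(1)$.

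*Upper bound.* The measure $Q_n$ depends on the source treatments, so we split the sample into two groups with fractions $1-\eta$ and $\eta$. By Lemma 7, up to a term of norm $o_p(\sqrt\kappa)$,

$$Q_n=(p_T+r_T)\otimes(p_S^A+r_1+r_2).$$

Here $p_S^A$ is the treatment density, $r_T$ depends only on the target sample, and $r_j$ depends only on group $j$. For small $\delta>0$, write this product as $q_{n,1}+q_{n,2}$, where

$$q_{n,1}=(p_T+r_T)\otimes\{(1-\delta)p_S^A+r_2\},\qquad q_{n,2}=(p_T+r_T)\otimes(\delta p_S^A+r_1).$$

Then $q_{n,j}$ is independent of group $j$. With probability tending to one, the two groups contain Poisson processes of intensities $n(1-2\eta)p_S$ and $n\eta p_S/2$.

Choose $M'\in(\max w^*,M)$, then $\eta$ small, then $\delta$ small. Apply Proposition 2 conditionally to each process, with caps $M'$ and $2\delta M/\eta$. This is legitimate because the proposition holds for every deterministic sequence $q_n$, and the $q_{n,j}$ converge uniformly at a deterministic rate. The resulting weights satisfy $\|\zeta_w-Q_n\|/\sqrt\kappa\le H_n+o_p(1)$, where

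$$\limsup_n(\mathbb EH_n^2)^{1/2}\le\mathcal L\{(1-2\eta)p_S,(1-\delta)q,M'\}^{1/2}+\delta\,\mathcal L(\eta p_S/2,q,2M/\eta)^{1/2}.$$

We used the scaling $\mathcal L(\rho,\delta q,\delta M)=\delta^2\mathcal L(\rho,q,M)$. The right side can be made arbitrarily close to $\mathcal L^{1/2}$.

Put $\zeta=\zeta_w-Q_n$, so that $\zeta(\Omega)=O_p(\sqrt\kappa)$. The vector $w/\{1+\zeta(\Omega)\}$ is feasible with probability tending to one. Its imbalance is $\{\zeta-\zeta(\Omega)Q_n\}/\{1+\zeta(\Omega)\}$. This has norm at most $\|\zeta\|+o_p(\sqrt\kappa)$, because $\|\zeta-\zeta(\Omega)Q\|\le\|\zeta\|$ and $\|Q_n-Q\|=o_p(1)$.

Thus, up to $o_p(1)$, $\min D_N/\kappa$ is bounded below by $\mathcal L$ and above by variables with limiting means arbitrarily close to $\mathcal L$. Markov's inequality gives $D_N(\hat w)/\kappa\to\mathcal L$.

*The law of the weights.* Fix $\Lambda\ge1$ and $\epsilon>0$. Apply Proposition 1(ii) to a Poisson subsample of intensity $n(1-\eta)p_S$, with $q_n=q$ and $\eta$ small. Extend $\tilde w$ by zero. We have just shown that $\mathcal E_\Lambda(\zeta_{\hat w}-q)\le\mathcal L+o_p(1)$. Apply (15) to $(\hat w+\tilde w)/2$. The parallelogram identity gives, with probability tending to one,

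$$\mathcal E_1(\zeta_{\hat w-\tilde w})\le\mathcal E_\Lambda(\zeta_{\hat w-\tilde w})\le2\{\mathcal E_\Lambda(\zeta_{\tilde w}-q)-\mathcal L\}+4C/\Lambda+\epsilon .$$

The right side is bounded below by $-2\mathcal L$. The limit superior of its mean can be made arbitrarily small through the choice of $\Lambda$, $\epsilon$ and $\eta$. Markov's inequality and Lemma 4(a) then make $|\hat w-\tilde w|_2$ arbitrarily small in probability. Proposition 1(ii) and the stability of $\Xi$ now give, with $\rho=p_S$,

$$\Xi(\hat w)\to0\quad\text{in probability}.\tag{16}$$

Taking $\varphi_a=\varphi$ proves the theorem for $F(z,w)=\varphi(z)\psi(w)$. The Stone–Weierstrass theorem gives the general case. ∎

### E.3 Proof of Theorem 2

At an interior dose $a$, the local linear weights are $n^{-1}L_a(A_i)$, where

$$L_a(a')=h^{-1}K\{(a'-a)/h\}\{\hat c_0+\hat c_1(a'-a)/h\}.$$

Here $\hat c_0\to1/p_S(a)$ and $\hat c_1\to0$ in probability. Put $\theta_n(a')=\mathbb P^X_{n_T}\mu^*(\cdot,a')$. Then

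$$\hat\theta(a)=\frac1n\sum_iL_a(A_i)\theta_n(A_i)+(\zeta_{\hat w}-Q_n)\{L_a(\mu^*-\hat\mu)\}+\frac1n\sum_iL_a(A_i)\hat w_i\{Y_i-\mu^*(Z_i)\}.$$

By Taylor expansion, the first term equals $\theta(a)+\frac12h^2\theta''(a)\int u^2K+o_p(h^2)+O_p(n^{-1/2})$.

Multiplication by $L_a$ has norm at most $C\|L_a\|_{H^1}=O_p(h^{-3/2})$ on $\mathcal H$. By Theorem 1, the second term is $O_p(\sqrt\kappa\,h^{-3/2})$, which is $o_p\{(nh)^{-1/2}\}$ under Assumption 2.

Given all covariates and treatments, the third term is a sum of independent centred variables. After multiplication by $\sqrt{nh}$, their third absolute moments sum to $O_p\{(nh)^{-1/2}\}$. Their variances sum to

$$\{p_S(a)^{-2}+o_p(1)\}\,\frac1n\sum_i\varphi_a(Z_i)\hat w_i^2,\qquad\varphi_a(x,a')=h^{-1}K\{(a'-a)/h\}^2\tau^2(x,a').$$

These functions satisfy the conditions of Section C.2, since $\|\varphi_a\|_2=O(h^{-1/2})$. Apply (16) with $\psi(w)=\operatorname{clip}(w)^2$. Every subsequence then has a further subsequence along which the variance converges in probability to $\sigma^2(a)$ for almost every $a$. Along it, Lyapunov's theorem gives $\mathcal K_n(a)\to0$ almost everywhere. Dominated convergence completes the proof. ∎
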